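# A Short Proof of the Strength Hierarchy for Contiguity Models in Political Districting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Validi, Buchanan, and Lykhovyd [*Oper. Res.* 70(2):867–892, 2022] ranked the linear programming relaxations of four ways to add contiguity to the Hess districting model. They showed that LCUT is at least as strong as CUT, that CUT and MCF are equally strong, that these are at least as strong as SHIR, and that both inclusions can be strict. Their proof relies on the max-flow min-cut theorem for vertex capacities. We give a short proof of the full theorem that invokes no result from network flows or linear programming duality. One least-squares exchange argument eliminates the flow variables from both flow models. Comparing the two then amounts to comparing a maximum with an average, and a single four-cycle shows that both inclusions can be strict. The proof also gives an explicit description of the projection of the SHIR relaxation onto the assignment variables.

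**Keywords:** political redistricting • contiguity • integer programming • projection • network flows

## 1. Introduction

Political districts are usually expected to be contiguous, but the integer program of Hess et al. (1965) does not require them to be. A modeler can add this requirement by sending flow from each district's center to its other vertices, or by writing inequalities over vertex separators. The choice affects the linear programming (LP) bound. Validi et al. (2022) studied four options:

1. SHIR, which has one commodity per center (Shirabe 2005, 2009; Oehrlein and Haunert 2017);
2. MCF, which has one commodity per vertex–center pair;
3. CUT, which uses separator inequalities (Oehrlein and Haunert 2017); and
4. LCUT, which uses length-bounded separator inequalities.

They introduced MCF and LCUT, and their Theorem 1 ranks all four relaxations. Its proof is the only one we know. Apart from the immediate comparison of LCUT with CUT, it consists of three separate arguments and two examples. The first argument sums flow over a cut to pass from MCF to CUT. The second proves the converse by treating adjacent and nonadjacent pairs separately and citing the vertex-capacitated max-flow min-cut theorem (Ford and Fulkerson 1962). The third aggregates commodities and checks each family of SHIR constraints.

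This paper replaces the three arguments, and the cited theorem, with one elementary lemma that is proved in full. We choose a flow that minimizes the sum of squared shortages. If any shortage remains, the vertices that are short form a violated cut. The only move needed is to shift a little flow between two arcs with the same head, so there are no augmenting paths, residual networks, or path decompositions. The lemma describes MCF and SHIR by inequalities over the same vertex sets, and the ranking can be read off from them.

Sections 2 and 3 review earlier work and state the models. The whole proof is in Section 4.1. Section 4.2 derives the correctness of the models from it.

## 2. Background and Literature Review

### 2.1. Flows, Cuts, and Projections

Comparing formulations by projecting out their flow variables is a standard technique in routing; see Padberg and Sung (1991) and Gouveia (1995). Recent comparisons of flow and separator models include Faber et al. (2026) for the $p$-regions problem and Lin et al. (2026) for convex recoloring. Their formulations differ from those considered here.

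The statement of our Lemma 1 is classical in substance. It is a vertex-capacitated form of the feasibility theorem of Gale (1957); Duguid (1961) gives a version for networks with vertex capacities. The ingredients of our proof also have precedents.

- Recording unused vertex capacity as a shipment from a vertex to itself goes back to the reduction of transshipment to transportation by Orden (1956).
- Schrijver (2003, chapter 11) proves Hoffman's circulation theorem from a flow of least total imbalance, followed by a search for paths in the residual graph.
- Level sets of a minimum-norm point appear in Fujishige (1980), and local balancing with a quadratic potential appears in Awerbuch and Leighton (1993).

Our contribution is to combine these ideas into a short proof of the districting hierarchy. No result from these works is assumed.

### 2.2. Notation and the Hess Model

An instance consists of a finite simple graph $G=(V,E)$ with $n$ vertices, populations $p_v\ge 0$, a number of districts $k$, and population bounds $L$ and $U$. We do not assume that $G$ is planar or connected. The set $A$ contains the arcs $(u,v)$ and $(v,u)$ for each edge $\{u,v\}$. The arcs entering and leaving $v$ form the sets $\delta^-(v)$ and $\delta^+(v)$, and $N[v]$ consists of $v$ and its neighbors. For a vector $y$ and an index set $S$, we write $y(S):=\sum_{i\in S}y_i$. The *boundary* of $S\subseteq V$ is

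$$\partial S:=\{v\in S \mid N[v]\not\subseteq S\}.$$

The variable $x_{vb}$ indicates that vertex $v$ is assigned to center $b$, and we abbreviate $x_b(S):=\sum_{v\in S}x_{vb}$. The relaxation $\mathcal P_{\mathrm{HESS}}$ consists of the points $x\in\mathbb R^{n\times n}$ that satisfy

$$
\begin{aligned}
&\textstyle\sum_{b\in V}x_{vb}=1 &&\forall v\in V,\\
&\textstyle\sum_{b\in V}x_{bb}=k,\\
&\textstyle Lx_{bb}\le\sum_{v\in V}p_vx_{vb}\le Ux_{bb} &&\forall b\in V,\\
&0\le x_{vb}\le x_{bb} &&\forall v,b\in V.
\end{aligned}
\tag{1}
$$

## 3. Contiguity Models

The following relaxations are those of Validi et al. (2022). In each case, the integer program is obtained by requiring $x$ to be binary.

### 3.1. SHIR

The polytope $\mathcal P_{\mathrm{SHIR}}$ consists of the pairs $(x,f)$ such that $x\in\mathcal P_{\mathrm{HESS}}$ and, for each $b\in V$, the vector $f^b\in\mathbb R_+^A$ satisfies

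$$
\begin{aligned}
&f^b(\delta^-(v))-f^b(\delta^+(v))=x_{vb} &&\forall v\ne b,\\
&f^b(\delta^-(v))\le(n-1)x_{vb} &&\forall v\ne b,\\
&f^b(\delta^-(b))=0.
\end{aligned}
\tag{2}
$$

### 3.2. MCF

The polytope $\mathcal P_{\mathrm{MCF}}$ consists of the pairs $(x,f)$ such that $x\in\mathcal P_{\mathrm{HESS}}$ and, for each ordered pair of distinct vertices $a,b$, the vector $f^{ab}\in\mathbb R_+^A$ satisfies

$$
\begin{aligned}
&f^{ab}(\delta^+(b))-f^{ab}(\delta^-(b))=x_{ab},\\
&f^{ab}(\delta^+(v))-f^{ab}(\delta^-(v))=0 &&\forall v\notin\{a,b\},\\
&f^{ab}(\delta^-(v))\le x_{vb} &&\forall v\ne b,\\
&f^{ab}(\delta^-(b))=0.
\end{aligned}
\tag{3}
$$

### 3.3. CUT

For distinct vertices $a$ and $b$, an *$a,b$-separator* is a set $C\subseteq V\setminus\{a,b\}$ that meets every $a,b$-path. (Adjacent vertices have none.) The polytope $\mathcal P_{\mathrm{CUT}}$ consists of the points $x\in\mathcal P_{\mathrm{HESS}}$ that satisfy

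$$x_{ab}\le x_b(C) \tag{4}$$

for all distinct $a,b$ and all $a,b$-separators $C$.

### 3.4. LCUT

The *length* of a path is the total population of its vertices, endpoints included. A *length-$U$ $a,b$-separator* is a set $C\subseteq V\setminus\{a,b\}$ that meets every $a,b$-path of length at most $U$. The polytope $\mathcal P_{\mathrm{LCUT}}$ consists of the points $x\in\mathcal P_{\mathrm{HESS}}$ that satisfy (4) for all distinct $a,b$ and all length-$U$ $a,b$-separators $C$.

## 4. Analysis of the Formulations

### 4.1. Formulation Strength

**Theorem 1** (Validi et al. 2022). *Every districting instance satisfies*

$$\mathcal P_{\mathrm{LCUT}}\subseteq\mathcal P_{\mathrm{CUT}}=\operatorname{proj}_x\mathcal P_{\mathrm{MCF}}\subseteq\operatorname{proj}_x\mathcal P_{\mathrm{SHIR}},$$

*and there is an instance for which both inclusions are strict.*

We first prove the flow lemma, and then apply it to the models.

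**Lemma 1.** *Let $c\in\mathbb R_+^V$ and $d\in\mathbb R^V$, with $d(V)=0$. There is a flow $f\in\mathbb R_+^A$ with*

$$f(\delta^-(v))\le c_v\quad\text{and}\quad f(\delta^-(v))-f(\delta^+(v))=d_v\qquad\forall v\in V \tag{5}$$

*if and only if $d(S)\le c(\partial S)$ for every $S\subseteq V$.*

**Proof.** Denote the slack in the capacity constraint of $v$ by $f_{vv}$. The flows that respect the capacities then form the nonempty compact set

$$Q:=\Big\{f\ge0\;\Big|\;\sum_{u\in N[v]}f_{uv}=c_v\quad\forall v\in V\Big\}.$$

For $f\in Q$, the *shortage* at $u$, meaning its demand minus its net inflow, is

$$s_u:=d_u-c_u+\sum_{v\in N[u]}f_{uv}.$$

We have $s(V)=0$, and (5) says that $s=0$. Now sum the shortages over a set $S$. For each $v$ with $N[v]\subseteq S$, that is, for each $v\in S\setminus\partial S$, the terms $f_{uv}$ add up to $c_v$. Therefore,

$$s(S)=d(S)-c(\partial S)+\sum_{u\in S}\ \sum_{\substack{v\in N[u]\\ N[v]\not\subseteq S}}f_{uv}. \tag{6}$$

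($\Rightarrow$) If $s=0$, then (6) gives $d(S)\le c(\partial S)$.

($\Leftarrow$) Choose $f\in Q$ to minimize $\sum_u s_u^2$, and let $S:=\{u\mid s_u>0\}$. Suppose that some term $f_{uv}$ of the double sum in (6) is positive, and pick $w\in N[v]\setminus S$. Then $s_u>0\ge s_w$. Moving a small $\varepsilon>0$ from $f_{uv}$ to $f_{wv}$ keeps $f$ in $Q$, lowers $s_u$ by $\varepsilon$, and raises $s_w$ by $\varepsilon$. The objective changes by $2\varepsilon(s_w-s_u+\varepsilon)<0$, contrary to the choice of $f$.

So the double sum vanishes, and $s(S)=d(S)-c(\partial S)\le0$. This forces $S=\emptyset$. Because $s(V)=0$, we get $s=0$. $\square$

**Lemma 2.** *Let $x\in\mathcal P_{\mathrm{HESS}}$. With $b$ ranging over $V$ and $S$ over the nonempty subsets of $V\setminus\{b\}$,*

$$x\in\operatorname{proj}_x\mathcal P_{\mathrm{MCF}}\iff \max_{a\in S}x_{ab}\le x_b(\partial S)\quad\forall(b,S), \tag{7}$$

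$$x\in\operatorname{proj}_x\mathcal P_{\mathrm{SHIR}}\iff \frac{1}{n-1}\sum_{a\in S}x_{ab}\le x_b(\partial S)\quad\forall(b,S). \tag{8}$$

**Proof.** Once $x$ is fixed, the commodities are independent of one another. Each is governed by System (5) with $c_b=0$ and the following data.

| Commodity | $c_v$ for $v\ne b$ | $d_v$ for $v\ne b$ | $d_b$ |
|---|---|---|---|
| $f^{ab}$ in (3) | $x_{vb}$ | $x_{ab}$ if $v=a$, and $0$ otherwise | $-x_{ab}$ |
| $f^{b}$ in (2) | $(n-1)x_{vb}$ | $x_{vb}$ | $-x_b(V\setminus\{b\})$ |

Each model omits one balance equation (at $a$ in MCF and at $b$ in SHIR). It follows from the others, because both the net inflows and the demands sum to zero. In Lemma 1, only sets with $d(S)>0$ impose a condition. Such sets avoid $b$ and, for $f^{ab}$, contain $a$. The remaining conditions are exactly (7) and (8). $\square$

**Proof of Theorem 1.** *LCUT and CUT.* A set that meets all $a,b$-paths meets those of length at most $U$, so $\mathcal P_{\mathrm{LCUT}}\subseteq\mathcal P_{\mathrm{CUT}}$.

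*CUT and MCF.* We check that (4) and the inequalities in (7) imply each other. Assume (4), and let $a\in S\subseteq V\setminus\{b\}$. If $a\in\partial S$, then $x_{ab}\le x_b(\partial S)$ by nonnegativity. Otherwise, $\partial S$ is an $a,b$-separator, because every path from $a$ to $b$ must leave $S$, and (4) gives the same inequality.

Conversely, assume (7), and let $C$ be an $a,b$-separator. Let $S$ consist of $C$ and the component of $G-C$ that contains $a$. Then $b\notin S$ and $\partial S\subseteq C$, so $x_{ab}\le x_b(\partial S)\le x_b(C)$.

*MCF and SHIR.* Because $|S|\le n-1$, the left side of the inequality in (8) is at most the left side of the inequality in (7).

*Strictness.* Let $G$ be a four-cycle with unit populations, and let $k=L=U=2$. For $0\le t\le\frac14$, define $x(t)$ by

$$x_{vb}=\begin{cases}\frac12&\text{if }v=b,\\ t&\text{if $v$ is adjacent to }b,\\ \frac12-2t&\text{if $v$ is opposite }b.\end{cases}$$

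All entries lie in $[0,\frac12]$, the diagonal entries equal $\frac12$, and every row and column sums to one. Hence $x(t)\in\mathcal P_{\mathrm{HESS}}$.

The only subset of $V\setminus\{b\}$ that differs from its boundary is $V\setminus\{b\}$ itself, whose boundary consists of the two neighbors of $b$. All other sets satisfy (7) and (8) trivially. For this set, (7) reduces to $\frac12-2t\le2t$, and (8) reads $\frac16\le2t$. Thus,

$$x(t)\in\mathcal P_{\mathrm{CUT}}\iff t\ge\tfrac18,\qquad\quad x(t)\in\operatorname{proj}_x\mathcal P_{\mathrm{SHIR}}\iff t\ge\tfrac1{12}.$$

So $x(\frac1{12})$ shows that the second inclusion is strict. For opposite vertices $a$ and $b$, both $a,b$-paths have length $3>U$. The empty set is then a length-$U$ $a,b$-separator, and LCUT requires $x_{ab}\le0$. The point $x(\frac18)$ has $x_{ab}=\frac14$, which shows that the first inclusion is strict. $\square$

### 4.2. Formulation Correctness

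A binary point $x\in\mathcal P_{\mathrm{HESS}}$ partitions $V$ into $k$ districts $V_b:=\{v\mid x_{vb}=1\}$, one for each center $b$. Each district contains its center and obeys the population bounds. Description (8) also shortens the proof of Theorem 2 of Validi et al. (2022), which we state as follows.

**Corollary 1.** *A binary point $x\in\mathcal P_{\mathrm{HESS}}$ belongs to any given one of the four polytopes in Theorem 1 if and only if all of its districts are connected.*

**Proof.** By Theorem 1, it suffices to place the contiguous plans in LCUT and to exclude the others from SHIR.

Suppose that all districts are connected, and let $a\ne b$ have $x_{ab}=1$. Then $V_b$ contains an $a,b$-path, whose length is at most $p(V_b)\le U$. Every length-$U$ $a,b$-separator $C$ meets this path, so $x_b(C)\ge1$. Hence $x\in\mathcal P_{\mathrm{LCUT}}$.

Suppose instead that some $G[V_b]$ has a component $K$ that does not contain $b$. Let $S$ consist of $K$ and its neighbors in $G$. Then $S\cap V_b=K$ and $\partial S\cap K=\emptyset$. So $b\notin S$ and $x_b(\partial S)=0<x_b(S)$, which violates (8). $\square$

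## 5. Conclusion

After projection, CUT, MCF, and SHIR all impose lower bounds on the same quantity: the assignment to a center $b$ along the boundary of a set $S$ that avoids $b$. CUT and MCF require it to cover the largest assignment to $b$ within $S$. SHIR requires it to cover only the total assignment to $b$ within $S$ divided by $n-1$. The comparison uses nothing about the Hess model except $x\ge0$, so the inclusions and the equality in Theorem 1 remain valid when the same additional constraints on $x$ are placed in all four models.
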